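# A Short Proof of the Limitations of Information-Theoretic Generalization Bounds for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information bounds cannot certify that gradient descent generalizes in stochastic convex optimization, even when its final iterate is perturbed by optimally tuned Gaussian noise. This theorem is due to Haghifam et al. (2023), who prove it by analyzing a non-smooth problem of exponential dimension. In this work, we prove the full theorem in about a page, using mean estimation on the hypercube. Large noise raises the population risk by a constant. Under small noise, each training point can be told apart from exponentially many fresh points by its loss. One application of Fano's inequality then bounds both the mutual information and the conditional mutual information from below. The loss is smooth and strongly convex, and polynomial dimension suffices.

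## 1. Introduction

In this work, we give an elementary proof of the main theorem of Haghifam, Rodríguez-Gálvez, Thobaben, Skoglund, Roy, and Dziugaite [HRTSRD23, Thm. 4]. The theorem concerns gradient descent (GD) in stochastic convex optimization (SCO). It involves two measures of what an algorithm reveals about its data: the input–output mutual information (IOMI) [RZ16; XR17] and the conditional mutual information (CMI) [SZ20].

Both measures can be reduced by adding Gaussian noise to the output. One may therefore hope to analyze this noisy *surrogate* and transfer the result to GD, paying for the change in risk. The theorem says that, on some problems, no noise level works. Either the information is large or the change in risk is.

The original proof adapts a non-smooth construction of Amir, Koren, and Livni [AKL21]. It counts the coordinates on which all training points vanish, fixes a subgradient oracle, and follows the iterates by induction. Large noise is handled by a three-case analysis in polar coordinates. Small noise requires two decoders, and separate entropy calculations for the IOMI and the CMI.

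We use a problem on which GD returns a multiple of the sample mean, and none of these steps is needed. The argument rests on two scales. In dimension $d$, the sample mean of $n$ random unit vectors has inner product about $1/n$ with each of them. Isotropic noise of constant length changes such an inner product by only about $1/\sqrt d$. Thus, once $d$ is well above $n^2$, noise spoils the risk before it hides the data.

### 1.1 Contributions

1. We prove the theorem at full strength, including the $\Omega(n^3)$ bound on the IOMI, with explicit constants. Besides basic properties of entropy, we use only the inequalities of Chebyshev, Hoeffding, and Fano, once each.

2. The same proof gives a stronger statement. The loss is smooth and strongly convex, a case raised as an open question in [HRTSRD23]. Dimension $O(n^4)$ gives all the stated lower bounds, and dimension $O(n^2)$ already makes the surrogate analysis fail.

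3. We derive the companion results on PAC-Bayes, evaluated, and individual-sample bounds from the same decoder. The proof of the main theorem does not depend on these extensions.

### 1.2 Related Work

The ingredients of our proof are known. Up to scaling, the problem is the one used by Livni [Liv23]. He shows that every accurate learner has dimension-dependent IOMI under some distribution, and notes that adding noise is no remedy. Detecting members of a sample by their correlation with its noisy mean is the tracing attack studied in [Hom+08; DSSUV15]. Attias et al. [ADHLR24] and Voitovych et al. [VHADLR25] turn such attacks into lower bounds on the CMI. Yueksel [Yue26] obtains lower bounds for loss differences, with noise added to the losses. His worked example splits the correlation with the sample mean into a signal and cross terms, as we do. Supersamples with more than two rows, and their comparison with the IOMI, come from [HNKRD20, Thm. 2.1]. We use them as random codebooks, in the manner of Shannon.

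The lower bounds in [Liv23; ADHLR24; VHADLR25; Yue26] apply to all accurate learners and rely on fingerprinting lemmas. They do not directly give the theorem considered here, for two reasons. First, their hard distribution may depend on the learner, whereas we need one distribution for all noise levels. Second, the CMI bounds of [ADHLR24] have order $1/\epsilon^2$ or $1/\epsilon$ at excess risk $\epsilon$, whereas we need order $n$ even when the noise makes $\epsilon$ a constant. Our contribution is to show that the uniform distribution and a single decoder yield the whole theorem, with no fingerprinting lemma.

## 2. Preliminaries

### 2.1 Probability and Information Theory

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2; using nats changes only constants. Entropy is denoted by $\mathrm H$, binary entropy by $\mathrm H_b$, and mutual information by $I$. We use two standard inequalities in the following forms.

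**Hoeffding's inequality.** Let $X=\sum_j c_j\varepsilon_j+Y$, where the uniform signs $\varepsilon_j$ and $Y\sim\mathcal N(0,s^2)$ are independent. If $\sum_j c_j^2+s^2\le v$, then for $t>0$,
$$\mathbb P(X\ge t)=\mathbb P(X\le -t)\le e^{-t^2/(2v)}.$$
Indeed, $\cosh x\le e^{x^2/2}$ gives $\mathbb E e^{\lambda X}\le e^{\lambda^2v/2}$, and Markov's inequality applies with $\lambda=t/v$.

**Fano's inequality** [CT06, Thm. 2.10.1]. If $X,\hat X$ take values in $[m]$ and $p=\mathbb P(\hat X\ne X)$, then $\mathrm H(X\mid\hat X)\le \mathrm H_b(p)+p\log m$.

### 2.2 Stochastic Convex Optimization

An SCO problem consists of a closed convex domain $\mathcal W\subseteq\mathbb R^d$, a data space $\mathcal Z$, and a loss $f(w,z)$ that is convex in $w$. It belongs to the convex–Lipschitz–bounded class $\mathcal C_{L,R}$ if every $f(\cdot,z)$ is $L$-Lipschitz and $\mathcal W$ has diameter at most $R$. For a distribution $\mathcal D$ and a training set $S=(Z_1,\dots,Z_n)\sim\mathcal D^{\otimes n}$, the population and empirical risks are
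$$F(w)=\mathbb E_{Z\sim\mathcal D}f(w,Z),\qquad \hat F(w)=\frac1n\sum_{i=1}^n f(w,Z_i).$$
Let $\Pi$ be the Euclidean projection onto $\mathcal W$. GD with step size $\eta$ starts at $W_0=0$, sets $W_{t+1}=\Pi(W_t-\eta g_t)$ with $g_t\in\partial\hat F(W_t)$, and returns $W_T$.

## 3. Main Question and Overview of the Results

The *Gaussian surrogate* of GD is
$$\tilde W=\Pi(W_T+\xi),$$
where $\xi\sim\mathcal N(0,\sigma^2\mathbb I_d)$ is independent of all other randomness. Its *residual terms* are
$$\Delta_\sigma=\mathbb E\big[|F(\tilde W)-F(W_T)|\,\big|\,S\big],\qquad \hat\Delta_\sigma=\mathbb E\big[|\hat F(\tilde W)-\hat F(W_T)|\,\big|\,S\big].$$

An *$m$-row supersample* is an array $\tilde S=(\tilde Z_{u,i})_{u\in[m],i\in[n]}$ of independent draws from $\mathcal D$. An independent uniform vector $U\in[m]^n$ selects the training set $S=\tilde S_U=(\tilde Z_{U_i,i})_{i\in[n]}$. The two information measures of the surrogate are
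$$\mathrm{IOMI}=I(\tilde W;S),\qquad \mathrm{CMI}=I(\tilde W;U\mid\tilde S)\ \text{ with } m=2.$$
Since $\tilde W$ depends on $(\tilde S,U)$ only through $S$, the chain rule gives, for every $m$,
$$\mathrm{IOMI}=I(\tilde W;\tilde S,U)\ge I(\tilde W;U\mid\tilde S).\tag{1}$$

Up to a factor depending on $L$ and $R$, the surrogate analysis bounds the expected generalization error of GD by
$$\mathsf B(\sigma)=\sqrt{\frac{\min\{2\,\mathrm{IOMI},\,8\,\mathrm{CMI}\}}{n}}+\mathbb E\hat\Delta_\sigma+\mathbb E\Delta_\sigma .$$
*Can $\sigma$ always be chosen so that this bound vanishes as $n$ grows?* The theorem that we reprove says that it cannot.

**Theorem 1** ([HRTSRD23, Thm. 4]). *Let $T=2n^2$, $\eta=1/(n\sqrt{5n})$, and $d=3T2^n/4$. There is a universal $N^\star$ such that, for each $n\ge N^\star$, some problem in $\mathcal C_{4,1}$ with $\mathcal W,\mathcal Z\subseteq\mathbb R^d$, some distribution $\mathcal D$, and some threshold $\mathsf{var}^\star>0$ satisfy the following.*

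- *If $\sigma^2\le\mathsf{var}^\star$, then $\mathrm{IOMI}\in\Omega(n^3)$ and $\mathrm{CMI}\in\Omega(n)$.*
- *If $\sigma^2>\mathsf{var}^\star$, then $\mathbb E\hat\Delta_\sigma+\mathbb E\Delta_\sigma\in\Omega(1)$.*

*Hence $\inf_{\sigma\ge0}\mathsf B(\sigma)\in\Omega(1)$, although $\mathbb E|F(W_T)-\hat F(W_T)|\in O(1/\sqrt n)$.*

We obtain both information bounds by recovering $U$ from $(\tilde W,\tilde S)$. Two rows give the bound on the CMI. By (1), $2^{n^2}$ rows give the bound on the IOMI.

## 4. Failure of Information-Theoretic Bounds for GD in Mean Estimation

Throughout, $\mathcal D$ is uniform on $\mathcal Z$, where
$$\mathcal W=\{w\in\mathbb R^d:\|w\|\le\tfrac12\},\qquad \mathcal Z=\{\pm1/\sqrt d\}^d,\qquad f(w,z)=\tfrac12\|w\|^2-\tfrac12\langle w,z\rangle.\tag{2}$$
The domain has diameter 1, and the gradient $w-z/2$ has norm at most 1. So the problem lies in $\mathcal C_{1,1}\subseteq\mathcal C_{4,1}$. The loss is also 1-smooth and 1-strongly convex.

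**Theorem 2.** *Let $n\ge8$, $k\ge1$, $T\ge1$, and $d\ge500kn^2$ be integers, and let $1/T\le\eta\le1$. For problem (2):*

*(a) $\mathbb E|F(W_T)-\hat F(W_T)|\le 1/(4n)$.*

*(b) If $\sigma^2>1/d$, then $\mathbb E\Delta_\sigma\ge1/64$.*

*(c) If $\sigma^2\le1/d$, then $\mathrm{IOMI}\ge kn/2$ and $\mathrm{CMI}\ge n/2$.*

*In particular, $\inf_{\sigma\ge0}\mathsf B(\sigma)\ge1/64$.*

**Proof.**

**Dynamics of GD.** Let $\bar Z=\frac1n\sum_iZ_i$. The $Z_i$ are independent centered unit vectors, so $\mathbb E\|\bar Z\|^2=1/n$ and
$$F(w)=\tfrac12\|w\|^2,\qquad \hat F(w)=F(w)-\tfrac12\langle w,\bar Z\rangle.$$
A gradient step maps $w$ to $(1-\eta)w+\eta\bar Z/2$. This is a convex combination of points of $\mathcal W$, so the projection has no effect. Hence
$$W_T=a\bar Z,\qquad a=\tfrac12\big(1-(1-\eta)^T\big)\in\big[\tfrac14,\tfrac12\big],$$
where we used $0\le(1-\eta)^T\le e^{-1}$. Thus $|F(W_T)-\hat F(W_T)|=a\|\bar Z\|^2/2$, which proves (a).

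**Noise with large variance fails.** Let $\sigma^2>1/d$ and condition on $S$. The variable $\|\xi\|^2/\sigma^2$ has mean $d$ and variance $2d$. By Chebyshev's inequality,
$$\mathbb P\big(\|\xi\|<\tfrac12\big)\le\mathbb P\big(\|\xi\|^2/\sigma^2<d/4\big)\le\frac{32}{9d}\le\frac12.$$
Since $\xi$ and $-\xi$ have the same law, the event $\{\|\xi\|\ge\frac12,\ \langle\xi,W_T\rangle\ge0\}$ has probability at least $1/4$. On this event $\|W_T+\xi\|\ge\frac12$, so $\|\tilde W\|=\frac12$ and $F(\tilde W)=\frac18$. As $F\ge0$,
$$\Delta_\sigma\ge\mathbb E[F(\tilde W)\mid S]-F(W_T)\ge\frac1{32}-\frac{\|\bar Z\|^2}{8}.\tag{3}$$
Taking expectations and using $n\ge8$ proves (b).

**Noise with small variance fails.** Take an $m$-row supersample. In column $i$, guess the candidate with the smallest loss, breaking ties toward the smaller index:
$$\hat U_i=\arg\max_{u\in[m]}\ \langle\tilde W,\tilde Z_{u,i}\rangle.\tag{4}$$
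Projection onto $\mathcal W$ multiplies a vector by a positive scalar. The guess is therefore unchanged if $\tilde W$ is replaced by
$$V=\frac na(W_T+\xi)=\sum_{j=1}^n\tilde Z_{U_j,j}+\frac na\,\xi.$$

Fix $u\in[m]$, and condition on $U$ and $\tilde Z_{u,i}$. Write
$$\langle V,\tilde Z_{u,i}\rangle=\mathbf 1[u=U_i]+N_u,$$
where the indicator accounts for the inner product of the selected candidate with itself. All other entries of $\tilde S$ remain independent and uniform. So $N_u$ is a sum of at most $nd$ independent uniform signs, each multiplied by $1/d$, plus an independent centered Gaussian of variance $n^2\sigma^2/a^2\le16n^2\sigma^2$.

The guess is correct if $N_{U_i}>-\frac12$ and $N_u<\frac12$ for all $u\ne U_i$. Hoeffding's inequality and a union bound over the $m$ candidates give
$$\mathbb P(\hat U_i\ne U_i)\le m\,e^{-1/(8v)},\qquad v=\frac nd+16n^2\sigma^2.\tag{5}$$

Now let $\sigma^2\le1/d$ and $m=2^k$. Then $1/(8v)\ge d/(136n^2)\ge5k\ln2$, so the error probability is at most $2^{-4k}\le1/16$. Since $\mathrm H_b(1/16)<7/16$, Fano's inequality gives
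$$\mathrm H(U_i\mid\hat U_i)\le\frac7{16}+\frac k{16}\le\frac k2.\tag{6}$$
Each $\hat U_i$ is a function of $(\tilde W,\tilde S)$, and therefore
$$I(\tilde W;U\mid\tilde S)=nk-\mathrm H(U\mid\tilde W,\tilde S)\ge nk-\sum_{i=1}^n\mathrm H(U_i\mid\hat U_i)\ge\frac{nk}2.$$
By (1), $\mathrm{IOMI}\ge nk/2$. The hypothesis on $d$ also holds with $k=1$, and that case reads $\mathrm{CMI}\ge n/2$. This proves (c). The bound on $\inf_\sigma\mathsf B(\sigma)$ follows from (b) and (c). ∎

**Proof of Theorem 1.** Take $N^\star=17$ and $\mathsf{var}^\star=1/d$. For $n\ge17$ we have $\eta\le1$, $\eta T=2\sqrt{n/5}\ge1$, and $d=3n^22^{n-1}\ge500n^4$. Apply Theorem 2 with $k=n^2$. ∎

**Remark 3.** With $k=1$, the surrogate analysis already fails in dimension $500n^2$. This order is optimal for problem (2). Indeed,
$$\mathrm{IOMI}\le\mathbb E\,\mathrm{KL}\big(\mathcal N(W_T,\sigma^2\mathbb I_d)\,\big\|\,\mathcal N(0,\sigma^2\mathbb I_d)\big)\in O\big(1/(n\sigma^2)\big),$$
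and each residual term is at most $\mathbb E\|\xi\|\le\sigma\sqrt d$. Choosing $\sigma^2=1/(n\sqrt d)$ gives $\mathsf B(\sigma)\in O((d/n^2)^{1/4})$, which vanishes when $d\in o(n^2)$.

## 5. Implications for PAC-Bayes Bounds

Let $Q_\sigma(S)$ be the law of $\tilde W$ given $S$, and let $\tilde S$ have two rows. Following [HRTSRD23], we consider the complexity terms of the classical [McA99] and conditional [GSZ21] PAC-Bayes bounds:
$$C_{\rm clas}(\sigma)=\mathrm{KL}\big(Q_\sigma(S)\,\big\|\,\mathbb E Q_\sigma(S)\big),$$
$$C_{\rm cond}(\sigma)=\mathbb E\Big[\mathrm{KL}\Big(Q_\sigma(S)\,\Big\|\,2^{-n}\sum_{u\in[2]^n}Q_\sigma(\tilde S_u)\Big)\,\Big|\,S\Big].$$

**Theorem 4.** *In the setting of Theorem 2, suppose $d\ge500n^3$. With probability $1-O(1/n)$ over $S$, both of the following hold.*

- *For every $\sigma^2>1/d$, we have $\Delta_\sigma\ge1/64$.*
- *For every $\sigma^2\le1/d$, we have $\min\{C_{\rm clas}(\sigma),C_{\rm cond}(\sigma)\}\ge n/4-1$.*

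The proof is in Appendix A. On this event, for either complexity term $C$ and every $\delta\in(0,1)$,
$$\inf_{\sigma\ge0}\max\Big\{\sqrt{\big(C(\sigma)+\log(n/\delta)\big)/n},\ \hat\Delta_\sigma+\Delta_\sigma\Big\}\ge\frac1{64}.$$
This recovers [HRTSRD23, Thm. 9], with probability tending to one in place of constant probability.

## 6. Failure of Alternatives to the IOMI and CMI Frameworks

Again let $\tilde S$ have two rows. The *evaluated CMI* [SZ20] is $I(\Lambda;U\mid\tilde S)$, where $\Lambda=(f(\tilde W,\tilde Z_{u,i}))_{u,i}$ is the array of losses. The *individual-sample CMI* of column $i$ is $I(\tilde W;U_i\mid\tilde Z_{1,i},\tilde Z_{2,i})$.

**Theorem 5.** *Consider problem (2) with $1/T\le\eta\le1$. Suppose that either $d\ge500n^2$ and $\sigma^2\le1/d$, or $d\ge28n$ and $\sigma=0$. Then the evaluated CMI is at least $n/2$, and the individual-sample CMI of every column is at least $1/2$.*

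**Proof.** In both cases, (5) with $m=2$ gives an error probability of at most $2e^{-7/2}<1/16$. As in (6), $\mathrm H(U_i\mid\hat U_i)\le1/2$. Since $\hat U_i$ is a function of $\Lambda$, the evaluated CMI is at least $n-\sum_i\mathrm H(U_i\mid\hat U_i)$. Since $\hat U_i$ is also a function of $(\tilde W,\tilde Z_{1,i},\tilde Z_{2,i})$, the individual-sample CMI is at least $1-\mathrm H(U_i\mid\hat U_i)$. ∎

For $n\ge14$, the noiseless case gives the lower bounds of [HRTSRD23, Thm. 17], where $d=2n^2$. The noisy case, together with Theorem 2(b), shows that the Gaussian surrogate does not rescue these two frameworks either.

## 7. Open Questions

We have shown that mean estimation suffices to exhibit the failure of the Gaussian surrogate. Two questions from [HRTSRD23] are not settled by our argument.

1. **The smallest dimension.** Remark 3 locates the transition at $d\asymp n^2$ for problem (2). We do not determine the smallest dimension in which some problem in $\mathcal C_{L,R}$ defeats the Gaussian surrogate.

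2. **Other surrogates.** Our decoder relies on the noise being additive and independent of the data. Data-dependent perturbations [Pen+25] and random projections [SNZ25] avoid known lower bounds in this setting. It would be useful to characterize the surrogates that a decoder such as (4) rules out.

## Appendix A. Proof of Theorem 4

### A.1 Lower Bound on the Residual

By Markov's inequality, $\|\bar Z\|^2\le1/8$ with probability at least $1-8/n$. On this event, (3) gives $\Delta_\sigma\ge1/64$ for every $\sigma^2>1/d$.

### A.2 Lower Bound on the Complexity Terms

Write $\xi=\sigma G$, with $G$ standard Gaussian. Let $\psi(w)\in[2]^n$ be the vector of guesses (4) when $\tilde W$ is replaced by $w\in\mathbb R^d$. The map $\psi$ depends only on $\tilde S$, and $\psi\circ\Pi=\psi$. For fixed $x$ and $y$, each entry of $\psi(x+\sigma y)$ records whether an affine function of $\sigma$ is nonnegative. Each entry therefore changes at most once as $\sigma$ increases.

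First consider the event
$$A=\{\psi(W_T+\sigma G)=U\text{ for all }\sigma\in[0,1/\sqrt d]\}.$$
It holds as soon as the guesses are correct at the two endpoints. By (5) with $m=2$ and $d\ge500n^3$, we have $\mathbb P(A^c)\le4n2^{-5n}$.

Next we generate a draw from the prior. For $C_{\rm clas}$, let $S'$ be a fresh training set. For $C_{\rm cond}$, let $S'=\tilde S_{U'}$ with a fresh uniform $U'\in[2]^n$. Let $W'_T$ be the output of GD on $S'$, let $G'$ be a fresh standard Gaussian, and set
$$E=\{\psi(W'_T+\sigma G')=U\text{ for some }\sigma\ge0\}.$$
The path $\sigma\mapsto\psi(W'_T+\sigma G')$ takes at most $n+1$ values and is independent of $U$. Hence $\mathbb P(E)\le(n+1)2^{-n}$.

By Markov's inequality, outside a set of training sets of probability at most $8n2^{-5n}+(n+1)2^{-n/2}$,
$$\mathbb P(A\mid S)\ge\tfrac12\qquad\text{and}\qquad\mathbb P(E\mid S)\le2^{-n/2}.$$
These conditions do not involve $\sigma$. Fix an $S$ that satisfies them, and any $\sigma\in[0,1/\sqrt d]$. By the chain rule, the complexity term $C(\sigma)$ is the KL divergence between the conditional laws, given $S$, of
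$$\big(\tilde S,U,\Pi(W_T+\sigma G)\big)\qquad\text{and}\qquad\big(\tilde S,U,\Pi(W'_T+\sigma G')\big).$$
The event that $\psi$ maps the third component to $U$ has probability $q\ge1/2$ under the first law, and probability $r\le2^{-n/2}$ under the second. The data-processing inequality gives
$$C(\sigma)\ge q\log\frac qr+(1-q)\log\frac{1-q}{1-r}\ge q\log\frac1r-\mathrm H_b(q)\ge\frac n4-1.$$
A union bound over the two complexity terms and the event of Section A.1 completes the proof. ∎
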